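# Generation of Nearly Independent Markov Processes: How Often Can a Markov Mouse Afford to Forget?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov process that is nearly independent and identically distributed (IID) is far cheaper to generate than to predict. We determine its cost of generation, to leading order, for every fixed finite alphabet and Markov order. For a perturbation of size $\delta$ of a full-support IID process, the least state entropy of an exact hidden Markov generator is $\kappa\log(1/\delta)+O(\delta)$, where $\kappa=O(\delta)$ is the value of an explicit finite linear program. A finite-state generator achieves this, and the lower bound covers all countable-state generators. To leading order, an optimal generator's memory stays hidden even from an observer of its entire output. The common entropy of past and future obeys the same law, with $\kappa$ replaced by an optimal transport cost $\gamma$. The two coefficients agree for first-order chains but differ for the frustrated second-neighbor Ising chain. Near the uniform process on $q$ symbols, the largest ratio $\kappa/\gamma$ at order $r$ is $q^{r-1}$, up to factors polynomial in $r$. For Ising pair couplings of range $r$, it grows like $\log r$.

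## I. Introduction

Suppose a mouse has settled on an escape route that is almost, but not quite, a sequence of coin flips. A fox who wants exact odds must always remember the last few turns, however weakly they matter. The mouse has another option. It can run with an empty head most of the time and occasionally commit to a short maneuver. How rare can these maneuvers be? Can the fox tell when one is under way?

The fox's cost is the statistical complexity $C_\mu$, the state entropy of the minimal predictor [2]. The mouse's cost is the generative complexity $C_g$, the least state entropy of any hidden Markov model (HMM) of the process [3, 4]. Ruebeck, James, Mahoney, and Crutchfield [1], whose animals we borrow, found $C_g$ for all first-order binary Markov chains. They observed that $C_\mu-C_g$ is largest near the IID processes.

Their solution replaces the generator by a single variable separating past from future. The least entropy of such a variable is the *common entropy* $G$ of Kumar, Li, and El Gamal [5], which is itself NP-hard to compute [6]. Beyond first-order chains, $C_g$ is known when the excess entropy equals $C_\mu$ and so pins it down, as in an example of Ref. [7]. There are also bounds for approximate generation [8]. We know of no general formula for higher-order chains, even an asymptotic one.

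The following gives such a formula in the nearly IID regime, at any fixed Markov order. It shows that the optimal memory is almost entirely hidden in this regime. It also shows that the reduction from $C_g$ to $G$ fails at second order, and it measures how badly the reduction can fail. Longer proofs are in the Supplementary Materials.

## II. Models

Let $X=(X_t)_{t\in\mathbb Z}$ be a stationary process on an alphabet $\mathcal A$ of finite size $q\ge2$. *Cut* $t$ lies between $X_t$ and $X_{t+1}$. We write $x_{i..j}$ for $x_i\cdots x_j$, and logarithms are natural unless marked otherwise.

A *generator* is a stationary edge-emitting HMM with countably many states whose output has exactly the law of $X$. Its state at cut $t$ is $R_t$, and its transitions are
$$T^x_{\rho\rho'}=\Pr(X_{t+1}=x,\,R_{t+1}=\rho'\mid R_t=\rho).$$

The generative complexity $C_g$ is the infimum of $H[R_0]$ over generators. The common entropy $G$ is the infimum of $H[W]$ over variables $W$ that make past and future conditionally independent. With $\mathbf E$ the mutual information between past and future,
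$$\mathbf E\le G\le C_g\le C_\mu .$$

A generator's *gauge information* is $H[R_0\mid X]$. This is the part of its state entropy that the entire output leaves undetermined.

## III. Nearly IID Processes

Fix an order $r\ge1$ and a distribution $p$ on $\mathcal A$ with $a=\min_xp(x)>0$. Let $p_n$ be the product distribution on $\mathcal A^n$, and write $p(F)$ for expectation under it.

A *potential* $\phi:\mathcal A^{r+1}\to\mathbb R$ defines a Gibbs chain. Given the symbols outside a finite window, the word inside has probability proportional to
$$\prod_i p(x_i)\,\exp\sum_t\phi(x_{t..t+r}). \tag{1}$$
The product runs over the window and the sum over blocks that meet it. Exactly one process has these conditional laws, and it is a stationary Markov chain of order at most $r$ [9]. Every order-$r$ chain with positive transition probabilities arises this way, from $\phi=\log[\Pr(x_{r+1}\mid x_{1..r})/p(x_{r+1})]$.

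**Throughout, $|\phi|\le\delta$ and $\delta$ is sufficiently small. The threshold and all constants in $O(\cdot)$ depend only on $p$ and $r$, unless stated otherwise.** The main example is $\phi=\beta\psi$, a fixed spin chain at small inverse temperature $\beta$.

By Eq. (1), every word $w$ of length $n$ satisfies
$$e^{-2(n+r)\delta}\le \frac{\Pr(w\mid\text{outside})}{p_n(w)}\le e^{2(n+r)\delta}. \tag{2}$$

Prediction does not become cheap as $\delta\to0$. Unless the chain is IID, its causal state is a nonconstant function of the last $r$ symbols. Equation (2) then keeps $C_\mu$ bounded away from zero.

## IV. Generative Models

### A. Idle States

Löhr's three-state model of the perturbed coin, analyzed in Ref. [1], spends most of its time in one state that flips coins. We call such a state *idle* and all others *busy*. A maneuver producing $n$ symbols keeps the generator busy at $n-1$ cuts. This suggests how to price a general potential.

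An *expansion* of $\phi$ is an identity
$$\phi(x_{1..r+1})=\sum_{n=1}^{r+1}F_n(x_{1..n})+g(x_{1..r})-g(x_{2..r+1}), \tag{3}$$
where $F_n\ge0$ for $n\ge2$, and $F_1$ and $g$ are unrestricted. Informally, $p_n(w)F_n(w)$ is the rate of the maneuver $w$. Define
$$\kappa(\phi)=\min_{\text{expansions}}\ \sum_{n=2}^{r+1}(n-1)\,p(F_n). \tag{4}$$

This is a finite linear program. Choosing $F_{r+1}=\phi+\delta$ and $F_1=-\delta$ shows that $0\le\kappa\le2r\delta$. Also, $\kappa(\beta\psi)=\beta\kappa(\psi)$ for $\beta\ge0$. If $\kappa=0$, only single-site terms survive in Eq. (1), so the chain is IID.

To state the dual program, consider signed measures $\lambda$ on $\mathcal A^L$ whose marginal $\lambda_n$ on $n$ consecutive sites does not depend on their position. Call $\lambda$ a *certificate of length $L$* if
$$\lambda_1=0,\qquad \lambda_n\le(n-1)\,p_n\quad(2\le n\le L). \tag{5}$$
Linear programming duality gives
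$$\kappa(\phi)=\max\{\lambda(\phi):\lambda\text{ a certificate of length }r+1\}. \tag{6}$$
Here $g$ enforces consistency of the marginals, $F_1$ enforces $\lambda_1=0$, and the other $F_n$ give the inequalities.

### B. The Cost of Generation

**Theorem 1.** *For fixed $p$ and $r$, uniformly over $|\phi|\le\delta$,*
$$C_g=\kappa(\phi)\log\frac1\delta+O(\delta).$$
*This estimate is attained by a generator whose number of states is bounded in terms of $q$ and $r$.*

Thus a fixed finite-range spin chain has $C_g=\kappa(\psi)\,\beta\log(1/\beta)+O(\beta)$ at high temperature.

Appendix A turns any expansion into an exact generator. The lower bound, in Appendix B, must also handle generators with infinitely many states and arbitrarily long maneuvers. It rests on the fact that a certificate of length $r+1$ extends to every greater length.

Some control on long-range dependence is necessary. Reference [7] exhibits processes that converge to a fair coin on every finite window while their cost of generation diverges.

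### C. Gauge Information

Reference [1] found gauge information to be generally a small share of $C_g$ for binary chains, and suggested that it may be uncommon elsewhere. Near independence it is unavoidable and dominant.

**Theorem 2.** *In the setting of Theorem 1, every generator with $H[R_0]\le2C_g$ satisfies*
$$H[R_0\mid X]\ge C_g-O\!\left(\delta\sqrt{\log(1/\delta)}\right).$$

In particular, let $\phi=\beta\psi$ with $\kappa(\psi)>0$, and let $\beta\to0$. Any generators with $H[R_0]/C_g\to1$ then have $H[R_0\mid X]/H[R_0]\to1$. Even a fox who sees the whole path learns a vanishing fraction of what the mouse remembers. Appendix C gives the proof.

## V. Generators versus Channels

### A. Common Entropy

Let $U$ and $V$ be the $r$ symbols before and after a cut. Their interaction is
$$\Phi(u,v)=\sum_{t=1}^r\phi\big((uv)_{t..t+r}\big).$$
Define
$$\begin{aligned}\gamma(\phi)&=p(\Phi)-\min_Q Q(\Phi)\\&=\min\{p(F):F=\Phi+g(u)+g'(v)\ge0\},\end{aligned} \tag{7}$$
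where $Q$ ranges over couplings of $p_r$ with itself. The two lines are Eqs. (6) and (4) for the first-order potential $\Phi$ on the alphabet $\mathcal A^r$. So $\gamma$ is an optimal transport cost. Such costs also occur in the many-copy theory of exact common information [10].

**Corollary 3.** *In the setting of Theorem 1, $G=\gamma(\phi)\log(1/\delta)+O(\delta)$.*

*Proof.* By the Markov property and data processing [5], $G$ is the common entropy of $U$ and $V$. Successive blocks of $r$ symbols form a first-order chain with potential $\Phi$.

As in Ref. [1], the generative complexity of that chain equals the common entropy of $U$ and $V$. Any generator's state separates them. Conversely, if $W$ separates them, then
$$T^v_{ww'}=\Pr(V=v\mid W=w)\Pr(W=w'\mid U=v)$$
defines a generator whose stationary state law is that of $W$. Now apply Theorem 1 to the block chain, using $|\Phi|\le r\delta$. ∎

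Since $G\le C_g$, scaling gives $\gamma\le\kappa$. For $\phi=\beta\psi$ with $\gamma(\psi)>0$,
$$\lim_{\beta\to0}\frac{C_g}{G}=\frac{\kappa(\psi)}{\gamma(\psi)}.$$
This ratio is the price of separating past from future at every cut with a single mechanism. It equals one when $r=1$.

### B. Ising Example

Take uniform $p$ on $\{\pm1\}$ and $\phi=J_1x_1x_2+J_2x_1x_3$, with the temperature absorbed into the couplings. This is a binary chain of order two.

**Proposition 4.** *For this chain, $\gamma=\max\{|J_1|,2|J_2|\}$, while*
$$\kappa=\begin{cases}\max\{|J_1|,\,2J_2\},&J_2\ge0,\\ |J_1|+2|J_2|,&J_2\le0.\end{cases}$$

*Proof.* Number the spins outward from the cut. Up to terms involving only one side, $\Phi=J_1u_1v_1+J_2(u_1v_2+u_2v_1)$. The couplings $v=\pm(u_1,u_2)$ and $v=\pm(u_2,u_1)$ give $\gamma\ge\max\{|J_1|,2|J_2|\}$.

For $J_2\ge0$, let $t$ be the point of $[-J_2,J_2]$ nearest to $J_1/2$. The nonnegative functions
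$$F_3=J_2(1+x_1x_3)+t\,x_2(x_1+x_3),\qquad F_2=|J_1-2t|+(J_1-2t)x_1x_2$$
give an expansion of cost $\max\{|J_1|,2J_2\}$. Since $\gamma\le\kappa$, this settles both coefficients. Flipping $u_2$ and $v_2$ shows that $\gamma$ is even in $J_2$.

For $J_2\le0$, take $F_3=|J_2|(1-x_1x_3)$ and $F_2=|J_1|+J_1x_1x_2$, at cost $|J_1|+2|J_2|$. The measure
$$\lambda=\big[\pm x_2(x_1+x_3)-2x_1x_3\big]\,p_3$$
satisfies Eq. (5). With the sign of $J_1$, it attains the same value. ∎

So $\kappa>\gamma$ exactly when $J_2<0$ and $J_1\ne0$, which is when the couplings are frustrated. The ratio reaches two at $|J_1|=-2J_2$. The reduction to a channel is therefore exact for the first-order chains solved in Ref. [1], but not for binary chains of order two.

### C. Bounds

How large can the ratio become? For general interactions it grows exponentially with the order.

**Theorem 5.** *Let $p$ be uniform on $q$ symbols. Every potential of order $r$ satisfies*
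$$\kappa\le(1+q+\cdots+q^{r-1})\,\gamma .$$
*Positive multiples of*
$$\psi=\tfrac{r}{r+1}\,\mathbf 1[x_1=\cdots=x_r]-\mathbf 1[x_1=\cdots=x_{r+1}]$$
*have $\gamma>0$ and $\kappa/\gamma\ge q^{r-1}/(r(r+1))$.*

Hence $C_g/G$ is unbounded among binary Markov chains as the order grows. It is also unbounded among second-order chains as the alphabet grows.

Pair interactions are much better behaved. Let $p$ be uniform on $\{\pm1\}$ and let $\phi=\sum_{k=1}^rJ_kx_1x_{1+k}$. Form the Hankel matrix $\mathsf J=(J_{i+j-1})_{i,j=1}^r$, with $J_k=0$ for $k>r$. Write $\|\mathsf J\|_1$ for the sum of its singular values.

**Theorem 6.** *For these Ising pair couplings,*
$$0.56\,\|\mathsf J\|_1\le\gamma\le\|\mathsf J\|_1,\qquad \gamma\le\kappa\le24\log_2(4r)\,\|\mathsf J\|_1 .$$
*The logarithm is necessary. Let $J_k=\pm\beta(r+1-k)$ with $\beta>0$, and put $\Sigma=\sum_k|J_k|$. Both signs have the same $\gamma\le\Sigma$. The ferromagnet has $\kappa\le\Sigma$, whereas the antiferromagnet has $\kappa\ge(\log r-C)\Sigma$ for an absolute constant $C$.*

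Appendices D and E prove these two theorems.

## VI. Conclusion

Near independence, the nonconvex search for a minimal generator reduces at leading order to a linear program. The program asks how to assemble the interaction from nonnegative pieces while keeping the generator busy as rarely as possible. Its value depends on more than the joint law at a single cut: reversing the sign of $J_2$ leaves $\gamma$ unchanged and can double $\kappa$.

These results hold at fixed alphabet and order, and they do not identify the exactly minimal machine. That choice is decided within the $O(\delta)$ term, which is where the two-state generator of Ref. [1] improves on Löhr's model. Determining this term for higher-order chains remains open.

---

# Supplementary Materials

## A. Finite-State Generator: Derivation

We apply the marking construction of Edwards and Sokal [11] to intervals. Fix an optimal expansion.

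A state at a cut lists the *marked* intervals crossing that cut. Each has length between $2$ and $r+1$. It is recorded by its position relative to the cut and its symbols so far. The empty list is the idle state $*$. The number of states is bounded in terms of $q$ and $r$.

A transition emits $x$, opens any set of intervals beginning at the new site, records $x$, and closes the intervals ending there. Give it the weight
$$M^x_{\rho\rho'}=p(x)e^{F_1(x)}\prod_{I\text{ closed}}\big(e^{F_{|I|}(x_I)}-1\big)\ge0 .$$
Paths from $*$ to $*$ that emit $w\in\mathcal A^n$ correspond to sets of marked intervals inside $[1,n]$. Their total weight is
$$p_n(w)\exp\sum_{I\subseteq[1,n],\ |I|\le r+1}F_{|I|}(w_I). \tag{S1}$$
Given $w$, these weights mark the intervals independently, each with probability $1-e^{-F_{|I|}(w_I)}$.

Keep only the states on positive-weight loops through $*$. Then $\sum_xM^x$ is irreducible, and it is aperiodic because $*$ has a self-loop. Let $\Lambda$ and $v$ be its Perron eigenvalue and right eigenvector. The matrices $T^x_{\rho\rho'}=M^x_{\rho\rho'}v_{\rho'}/(\Lambda v_\rho)$ define an HMM.

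Conditioned on being idle at cuts $\pm N$, this HMM emits words with probabilities proportional to Eq. (S1). By Eq. (3), the exponent there differs from $\sum_t\phi(w_{t..t+r})$ only by functions of the first and last $r$ symbols. As $N\to\infty$, the conditioned HMM converges on finite windows to the stationary one. The stationary output therefore satisfies Eq. (1), so the HMM is an exact generator.

Exactly $n-1$ intervals of length $n$ cross a given cut. A union bound and Eq. (2) give
$$\epsilon:=\Pr(R_0\ne*)\le\sum_{n\ge2}(n-1)\,\mathbb E F_n(X_{1..n})\le\kappa+O(\delta^2).$$
Since the number of states is bounded, $H[R_0]\le\epsilon\log(1/\epsilon)+O(\epsilon)$. Finally, $\epsilon\log(\delta/\epsilon)\le\delta/e$, so
$$H[R_0]\le\kappa\log(1/\delta)+O(\delta).$$
This is the upper bound in Theorem 1. ∎

## B. Lower Bound: Derivation

**Lemma 7.** *Every certificate of length $L\ge2$ extends to one of length $L+1$. Its marginals satisfy $\sum_w|\lambda_n(w)|\le2(n-1)$.*

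*Proof.* The measure $\sigma=Lp_L-\lambda_L$ is strictly positive and has consistent marginals. Its usual Markov extension,
$$\sigma'(x_{1..L+1})=\frac{\sigma(x_{1..L})\,\sigma(x_{2..L+1})}{\sigma(x_{2..L})},$$
has both length-$L$ marginals equal to $\sigma$. Thus $\lambda_{L+1}=Lp_{L+1}-\sigma'$ has both marginals equal to $\lambda_L$, and it is at most $Lp_{L+1}$.

For the last claim, $\lambda_n$ has total mass zero, and its positive part has mass at most $n-1$. ∎

The next lemma says that a window must contain a certain amount of busy time, whatever symbols surround it. Put
$$L_\delta=\left\lfloor\frac{\log(1/\delta)}{4\log(1/a)}\right\rfloor .$$

**Lemma 8.** *Suppose a generator has a state $*$ of positive probability with $T^x_{**}>0$ for every $x$. Let $r<L\le L_\delta$ and $m\ge r$, and put $Y=(X_{1-m..0},X_{L+1..L+m})$. Then, for every $y$,*
$$b(y):=\sum_{i=0}^L\Pr(R_i\ne*\mid Y=y)\ \ge\ L\kappa-C\delta,$$
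*where $C$ depends only on $p$ and $r$.*

*Proof.* Fix $y$ and write $b=b(y)$. We may assume $b\le L\kappa\le2rL\delta$.

*Factoring over busy runs.* The joint probability of $y$, a word $w=X_{1..L}$, and a hidden path $\rho_0,\dots,\rho_L$ has the form
$$\alpha(\rho_0)\,\prod_{i=1}^LT^{w_i}_{\rho_{i-1}\rho_i}\ \alpha'(\rho_L),$$
where $\alpha$ and $\alpha'$ do not depend on $w$. The all-idle path has positive weight.

For a nonempty interval $K\subseteq[0,L]$ of cuts, let $z_K(w)$ be the total weight of paths busy exactly on $K$, divided by the all-idle weight. Common factors cancel. Hence $z_K\ge0$ depends only on the sites adjacent to $K$, an interval of at most $|K|+1$ sites.

Distinct maximal busy runs touch disjoint sets of sites. Paths whose maximal runs are $K_1,\dots,K_j$ therefore have relative weight $\prod_i z_{K_i}$. Let $Z(w)$ be the total relative weight of all paths, and put $S=\sum_Kz_K$. Then
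$$\Pr(w\mid y)=\text{const}\cdot Z(w)\prod_{i=1}^LT^{w_i}_{**},\qquad 1+S\le Z\le e^S. \tag{S2}$$

*Smallness.* Equation (2) gives $\Pr(w\mid y)\ge a^L/2$. Given $y$ and $w$, the probability that some cut is busy is
$$1-1/Z(w)\le2a^{-L}b .$$
Since $a^{-L}\le\delta^{-1/4}$, the right side is at most $1/2$ for small $\delta$. It follows that
$$S\le Z-1\le s:=8rL\delta^{3/4},\qquad |\log Z-S|\le s^2/2. \tag{S3}$$

*Applying a certificate.* Compare the logarithms of Eqs. (1) and (S2):
$$\sum_{t=1}^{L-r}\phi(w_{t..t+r})+B(w)=\log Z(w)+\text{single-site terms}+\text{const}.$$
Here $B$ is a function of the first $r$ symbols plus a function of the last $r$, each bounded by $r\delta$.

Extend an optimal certificate $\lambda$ to length $L$ and integrate this identity against it. Single-site terms and constants vanish. Lemma 7 gives $|\lambda(B)|\le4r^2\delta$, and Eq. (5) gives $\lambda(z_K)\le|K|\,p(z_K)$. Together with Eq. (S3), these yield
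$$(L-r)\kappa\le\sum_K|K|\,p(z_K)+Ls^2+4r^2\delta. \tag{S4}$$

Counting only paths with a single busy run, and using Eq. (2),
$$b\ge\sum_w\frac{\Pr(w\mid y)}{Z(w)}\sum_K|K|z_K(w)\ge\frac{e^{-2(L+r)\delta}}{1+s}\sum_K|K|\,p(z_K).$$
So the sum in Eq. (S4) is at most $b+O(L^2\delta^{7/4})$. Also, $Ls^2=O(L^3\delta^{3/2})$. Both errors are $O(\delta)$ because $L=O(\log(1/\delta))$. Since $r\kappa=O(\delta)$ as well, the lemma follows. ∎

*Proof of the lower bound in Theorem 1.* As $\kappa\le2r\delta$, it suffices to consider generators with
$$H[R_0]\le5r\delta\log(1/\delta). \tag{S5}$$
Let $*$ be a most probable state, with probability $1-\epsilon$. Every other state has probability at most $\epsilon$, so
$$H[R_0]\ge\epsilon\log(1/\epsilon).$$
Also, $H[R_0]\ge-\log(1-\epsilon)\ge\epsilon$, which gives $\epsilon\le\sqrt\delta$. The displayed bound then gives $\epsilon\le10r\delta$.

Each symbol has probability at least $a/2>2\epsilon$. It is therefore sometimes emitted between two idle cuts, so $T^x_{**}>0$ for all $x$.

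Average Lemma 8 over $y$, with $L=L_\delta$. This gives $(L+1)\epsilon\ge L\kappa-C\delta$, and hence $\epsilon\ge\kappa-O(\delta/\log(1/\delta))$. Therefore
$$H[R_0]\ge\epsilon\log\frac1{10r\delta}\ge\kappa\log\frac1\delta-O(\delta).\qquad∎$$

## C. Gauge Information Analysis

*Proof of Theorem 2.* For small $\delta$, the hypothesis implies Eq. (S5). Thus $\epsilon\le10r\delta$ and Lemma 8 applies. This time take $L=\lceil\sqrt{\log(1/\delta)}\,\rceil$.

Since $\mathbb E\,b(Y)=(L+1)\epsilon\le20rL\delta$, Markov's inequality gives $b(Y)\le L^2\delta$ with probability at least $1-20r/L$. For such $y$, every word $w$, cut $i\in[0,L]$, and busy state $\rho$ satisfy
$$\Pr(R_i=\rho\mid y,w)\le\frac{b(y)}{\Pr(w\mid y)}\le2a^{-L}L^2\delta .$$
Keep only these terms in the conditional entropies, and bound their total probability below by Lemma 8:
$$\sum_{i=0}^LH[R_i\mid Y,X_{1..L}]\ge\Big(1-\frac{20r}L\Big)(L\kappa-C\delta)_+\log\frac{a^L}{2L^2\delta}.$$

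Now let $m\to\infty$. Since $H[R_0]$ is finite, the left side decreases to $(L+1)H[R_0\mid X]$. Dividing by $L+1$,
$$H[R_0\mid X]\ge\kappa\log\frac1\delta-O\Big(\frac{\delta\log(1/\delta)}L+\delta L\Big).$$
The choice of $L$ and Theorem 1 finish the proof. ∎

## D. General Interactions

For a certificate $\lambda$, put $m_n=(n-1)p_n-\lambda_n$. Then
$$m_n\ge0,\qquad m_1=0,\qquad\sum_xm_{n+1}(wx)=m_n(w)+p_n(w). \tag{S6}$$

We also need a supply of certificates. Let $Q_j$ be the stationary process obtained by repeating an IID word of length $j$ periodically. Its length-$n$ marginal is $p_n$ whenever $n\le j$. So for any $D\subseteq\{1,\dots,r\}$, the signed measure
$$\sum_{j\in D}(p_{r+1}-Q_j) \tag{S7}$$
on $\mathcal A^{r+1}$ is a certificate. Indeed, only the terms with $j<n$ contribute to its length-$n$ marginal, and each is at most $p_n$.

*Proof of Theorem 5.* Let $F\ge0$ be optimal in Eq. (7). Average it over the unlisted symbols to obtain $f_{r+1}(u,v_1)$ and $f_r(u)$. Both are nonnegative with mean $\gamma$.

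Let $\phi^{(k)}$ be $\phi$ averaged over all but its first $k$ arguments. For any certificate,
$$\lambda(f_{r+1})-\lambda(f_r)=\sum_{k=2}^{r+1}\lambda(\phi^{(k)})-\sum_{k=1}^{r}\lambda(\phi^{(k)})=\lambda(\phi).$$
Here $g(u)$ cancels, while $g'(v)$ contributes only a single-site term and a constant.

Equation (5) gives $\lambda(f_{r+1})\le r\gamma$. Equation (S6) gives $m_r(w)\le\sum_{n=1}^{r-1}q^{-n}$, and we have $\sum_wf_r(w)=q^r\gamma$. Hence
$$-\lambda(f_r)=m_r(f_r)-(r-1)\gamma\le\gamma\sum_{n=1}^{r-1}q^n-(r-1)\gamma .$$
Adding the two bounds proves the upper estimate.

For the example, $p(\psi)\ge0$ and $Q_1(\psi)=-1/(r+1)$. Equation (S7) with $D=\{1\}$ gives $\kappa(\psi)\ge1/(r+1)$. The upper estimate then forces $\gamma(\psi)>0$.

Let $N_n$ count the occurrences of constant subwords of length $n$ in $uv$. The function
$$F=\tfrac r{r+1}N_r-N_{r+1}$$
differs from the interaction $\Phi$ of $\psi$ by a function of $v$. A maximal constant run of length $\ell\in[r,2r]$ contributes $(2r-\ell)/(r+1)\ge0$ to $F$, and shorter runs contribute nothing. By Eq. (7),
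$$\gamma(\psi)\le p(F)=rq^{1-r}-rq^{-r}\le rq^{1-r}.\qquad∎$$

## E. Pair Couplings

We prove Theorem 6. Below, $\|\cdot\|$ is the operator norm and $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$.

*Bounds on $\gamma$.* Number the spins outward from the cut. Equation (7) and the symmetry $v\mapsto-v$ give
$$\gamma=\max_Q\ \langle\mathsf J,\ \mathbb E_Q\,uv^{\mathsf T}\rangle .$$
In particular, $\gamma$ is unchanged when $\mathsf J$ changes sign. Both vectors have identity covariance, so $\|\mathbb E_Q\,uv^{\mathsf T}\|\le1$ and $\gamma\le\|\mathsf J\|_1$.

For the reverse bound we use Krivine's rounding [12]. Choose an orthogonal matrix $O$ with $\langle\mathsf J,O\rangle=\|\mathsf J\|_1$, and put $\theta=\log(1+\sqrt2)$. The operator norm is submultiplicative under entrywise products. So the matrix with entries $\sin(\theta O_{ij})$ has norm at most $\sinh\theta=1$.

This matrix is therefore the cross-covariance of two jointly Gaussian standard vectors. Their sign vectors $u$ and $v$ are uniform, with
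$$\mathbb E\,u_iv_j=\tfrac2\pi\arcsin\sin(\theta O_{ij})=\tfrac{2\theta}\pi O_{ij}.$$
Since $2\theta/\pi>0.56$, the lower bound follows.

*Upper bound on $\kappa$.* Extend an optimal certificate to all lengths and put $c_k=\lambda(x_1x_{1+k})$. Then $\kappa=\sum_{k\le r}J_kc_k$. Define
$$A_n=\big(m_n(x_ix_j)\big)_{i,j\le n},\qquad\Gamma_n=(c_{i+j-1})_{i,j\le n}.$$

Each $A_n$ is positive semidefinite because $m_n\ge0$. Both diagonal blocks of $A_{2n}$ equal $A_n+nI$. Its upper off-diagonal block is $-\Gamma_n$ with the rows reversed. Positivity gives
$$\|\Gamma_n\|\le\|A_n\|+n,\qquad\|A_{2n}\|\le2\|A_n\|+2n.$$
Starting from $A_1=0$, we obtain $\|A_n\|\le n\log_2n$ and $\|\Gamma_n\|\le n\log_2(2n)$ when $n$ is a power of two. Rounding $n$ up to a power of two,
$$\|\Gamma_n\|\le n\ell\quad\text{for all }n\le r,\qquad\text{where }\ell=2\log_2(4r).$$

It remains to spread each $c_k$ along an antidiagonal of a matrix of small norm. This step adapts a standard argument for trace-class Hankel operators [13]. For $i,j\le r$, set
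$$B_{ij}=3\,ij\,c_{i+j-1}\int_0^1(1-t)^2t^{i+j-2}\,dt.$$
When $i+j-1=k$, the integral is $2/(k(k+1)(k+2))$. Also, $\sum_{i+j=k+1}ij=k(k+1)(k+2)/6$. So for $k\le r$ the $k$th antidiagonal of $B$ sums to $c_k$, and
$$\kappa=\langle\mathsf J,B\rangle\le\|\mathsf J\|_1\|B\|.$$

Put $s=\sqrt t$, and let $\Pi_n$ project onto the first $\min\{n,r\}$ coordinates. Then
$$D_s:=\operatorname{diag}(s^{i-1})=\sum_{n\ge1}(1-s)s^{n-1}\Pi_n .$$
Since $\|\Pi_m\Gamma_r\Pi_n\|\le(m+n)\ell$, we get
$$\|D_s\Gamma_rD_s\|\le\frac{2\ell}{1-s}\le\frac{4\ell}{1-t}.$$

Given a vector $\xi$, let $\xi^{(s)}_i=i\,s^{i-1}\xi_i$. Then
$$\begin{aligned}|\xi^{\mathsf T}B\xi|&=\Big|\,3\int_0^1(1-t)^2\,(\xi^{(s)})^{\mathsf T}D_s\Gamma_rD_s\,\xi^{(s)}\,dt\,\Big|\\&\le12\ell\sum_i i^2\xi_i^2\int_0^1(1-t)t^{i-1}\,dt\ \le\ 12\ell\sum_i\xi_i^2 .\end{aligned}$$
As $B$ is symmetric, $\|B\|\le24\log_2(4r)$.

*Sharpness.* For $J_k=\beta(r+1-k)$, the function $F_{r+1}=\frac\beta2(x_1+\cdots+x_{r+1})^2$ gives an expansion of cost $\beta r(r+1)/2=\Sigma$. Hence the ferromagnet has $\kappa\le\Sigma$, and both signs have $\gamma\le\Sigma$.

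For $J_k=-\beta(r+1-k)$, use Eq. (S7) with $D=\{1,\dots,r\}$. The correlation $Q_j(x_1x_{1+k})$ is one if $j$ divides $k$ and zero otherwise. With $d(k)$ the number of divisors of $k$,
$$\kappa\ge\sum_{k=1}^rd(k)|J_k|=\beta\sum_{n=1}^r\sum_{j=1}^n\Big\lfloor\frac nj\Big\rfloor\ge\beta\sum_{n=1}^rn(\log n-1)\ge(\log r-C)\Sigma .\qquad∎$$
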